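# Certified Robustness of Graph Classification up to the Entropy Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust graph classifier must withstand an attacker who adds and deletes edges and then renames the nodes. Graph edit distance measures this threat exactly, but no polynomial-time scheme is known that approximates it within $\varepsilon n^2$. We construct an efficient substitute. Let $N=\binom n2$ and let $h$ be the binary entropy function. For every $\varepsilon>0$, we give a pseudometric on $n$-node graphs that never exceeds edit distance and can be computed within $\varepsilon N$ in deterministic polynomial time. Its balls of radius $\delta N$ contain at most $2^{(h(\delta)+\varepsilon)N}$ graphs, and the exponent $h(\delta)$ is optimal.

The resulting classifier has a certificate that is valid on every input. If training graphs of different classes carry $h(\delta)N$ bits of information relative to each other, it certifies nearly $\delta N/2$ edge changes at each of them. The data distribution can be arbitrary and unknown, and no classifier can guarantee more under this condition. The same construction matches dense correlated graphs in polynomial time at any constant covariance, with unknown and unstructured edge probabilities. The matching is exact without an attacker and degrades linearly with the fraction of corrupted pairs.

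## 1 Introduction

Classifiers on graphs can be fooled by adding or deleting edges [2, 3]. A certified classifier reports, with each prediction, a number of edge changes that provably cannot alter it. Wang, Jia, Cao and Gong [1] obtained such a certificate for every graph neural network (GNN) by flipping node pairs at random and voting. Their certificate is tight when the noise is fixed and the network is treated as a black box.

This leaves open how much robustness an efficient graph classifier can have. Take two random graphs on $n$ nodes with different labels. An inefficient classifier tolerates about $N/4$ edge changes around each, where $N=\binom n2$. In contrast, the method of [1] with polynomially many samples certifies $O(n\log n)$ changes, whichever GNN and noise level it uses (Proposition 5).

The obstacle is that nodes have no names. To recognize a perturbed graph, a classifier must in effect align it with the original. In the worst case, the best known additive approximation scheme takes quasipolynomial time [4]. Polynomial time is known for bounded VC dimension [5]. It is also known in particular random models:

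- Erdős–Rényi graphs with random noise [6].
- Inhomogeneous graphs with correlation tending to one [7].
- Gaussian matrices with corruptions confined to a vanishing fraction of the nodes [8].

A defender, however, rarely knows a model for the data.

We show that entropy alone is enough. We construct a convex set of weighted graphs, called *templates*, with two properties. First, every template can be aligned almost optimally with every graph in polynomial time. Second, the set contains almost all graphs. By convex duality, the second property implies that whatever templates fail to see has a short description. Hence any two graphs that differ by many bits of information are separated by a template, and convex optimization finds it.

Our contributions are the following.

- We give a polynomial-time lower bound on edit distance that satisfies the triangle inequality and has the same volume growth as edit distance. This is a worst-case statement about all graphs.
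- We derive a deterministic certificate whose size is optimal in terms of the entropy of the data. It is $\Theta(n^2)$ whenever the entropy per node pair is a positive constant.
- We match correlated graphs in polynomial time at any constant covariance, with arbitrary unknown edge probabilities and adversarial corruption of both graphs.

The results are asymptotic and concern dense graphs. The exponents of our running times are very large constants.

## 2 Background

### 2.1 Graph Classification

We identify a graph on $[n]$ with a symmetric matrix having zero diagonal, entry $+1$ on edges and entry $-1$ on non-edges. For real symmetric matrices with zero diagonal, put
$$(X,Y)=\frac1N\sum_e X_eY_e,\qquad |X|_2=(X,X)^{1/2},\qquad |X|_1=\frac1N\sum_e|X_e|,$$
where $e$ ranges over node pairs. For a permutation $\pi$, let $X^\pi_{uv}=X_{\pi(u)\pi(v)}$.

For general matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants. All accuracy parameters are fixed, and $n$ is sufficiently large in terms of them.

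A training set consists of graphs $G_1,\dots,G_k$ with labels $c_1,\dots,c_k$, not all equal. We consider structure only, without node features.

### 2.2 Adversarial Structural Perturbation

The attacker knows the classifier, has unlimited computing power, and may flip node pairs and rename nodes. The cost of turning $G$ into $H$ is the edit distance
$$d(G,H)=\min_\pi\#\{e:G_e\ne H^\pi_e\}.$$
A *certified perturbation size* for a classifier $g$ at $H$ is a number $K$ such that $g(H')=g(H)$ whenever $d(H,H')<K$.

## 3 Certified Robustness

### 3.1 Templates and the Template Distance

The *score* of a graph $H$ against a matrix $\xi$ is
$$f_\xi(H)=\max_\pi(\xi,H^\pi).$$
This is a max filter in the sense of [9]. We now define a set of matrices whose scores can be approximated efficiently.

Let $R$ be a symmetric matrix of variables $R_e$, with zero diagonal. A *pseudo-expectation* [10] is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 8, taken modulo $R_e^2=1$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le4$. In particular,
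$$(\tilde{\mathbb E}q)^2\le\tilde{\mathbb E}q^2\qquad(\deg q\le4),\tag{1}$$
and every monomial has pseudo-expectation in $[-1,1]$. Evaluation at a graph is one example.

Fix an integer $m$. A *seed tuple* consists of distinct nodes $s_1,\dots,s_m,t_1,\dots,t_m$. For each seed tuple, define
$$U_{ij}(u,v)=n^{-1/2}R_{us_i}R_{s_it_j}R_{t_jv}R_{uv}$$
when neither $u$ nor $v$ is a seed, and $U_{ij}(u,v)=0$ otherwise. Put
$$\Phi=\frac1{m^2}\sum_{i,j}\tilde{\mathbb E}[U_{ij}\otimes U_{ij}].$$
Let $\Phi^\circ$ be $\Phi$ with all entries in positions $((u,u),(v,v))$ set to zero.

Let $\lambda=C_0m^{-1/4}$, where $C_0$ is an absolute constant fixed in Section 7.1. We call $\tilde{\mathbb E}$ *feasible* if, for every seed tuple and all $i,j$,
$$\|\tilde{\mathbb E}R\|\le3\sqrt n,\qquad\|\tilde{\mathbb E}U_{ij}\|\le3,\qquad\|\Phi^\circ\|\le\lambda.\tag{2}$$
The set of templates is
$$\mathcal T=\{\tilde{\mathbb E}R:\tilde{\mathbb E}\text{ is feasible}\}.$$
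Our algorithms always store a template together with its pseudo-expectation.

For a scale $\Gamma\ge1$, let $\mathcal B=\Gamma\mathcal T\cap[-1,1]^N$. The *template distance* is
$$D(G,H)=\frac N2\max_{\xi\in\mathcal B}|f_\xi(G)-f_\xi(H)|.\tag{3}$$

### 3.2 Theoretical Certification

#### 3.2.1 Overview

The last constraint in (2) says that the matrices $U_{ij}$ behave like a quantum expander. We show that such a family has only boundedly many independent approximate alignments with any other family of contractions. After the images of the seeds are guessed, this reduces the $n^2$ possible node correspondences to $O(n)$. The remaining problem is solved by sampling and linear programming.

This argument uses only (1) and (2), which are convex conditions on $\tilde{\mathbb E}$. We can therefore optimize over templates, and we never need to know which part of a given graph is random.

#### 3.2.2 Deriving the bounds on the distance

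**Theorem 1 (Tractable Templates).** *For every $\alpha\in(0,1)$ there is $m=\mathrm{poly}(1/\alpha)$ such that the following hold.*

*(a) The set $\mathcal T\subseteq[-1,1]^N$ is compact, convex, and invariant under negation and renaming of nodes. It contains a $1-o(1)$ fraction of all graphs.*

*(b) Given any $\xi\in\mathcal T$ and any graph $H$, a deterministic algorithm finds $\hat\pi$ with $(\xi,H^{\hat\pi})\ge f_\xi(H)-\alpha$ in time $n^{\mathrm{poly}(1/\alpha)}$.*

*Proof.* See Sections 7.1 and 7.2. ∎

**Theorem 2 (Template Distance).** *For every $\varepsilon\in(0,1)$ there are $\Gamma,m=\mathrm{poly}(1/\varepsilon)$ such that the following hold.*

*(a) $D$ is a pseudometric and $D\le d$.*

*(b) For all graphs $G,H$, a deterministic algorithm computes $\hat D(G,H)$ with $|\hat D-D|\le\varepsilon N/2$ in time $n^{\mathrm{poly}(1/\varepsilon)}$.*

*(c) For every graph $H$ and every $\delta\in[0,1/2]$,*
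$$\#\{G:D(G,H)\le\delta N\}\le2^{(h(\delta)+\varepsilon)N}.$$

*Proof.* See Section 7.3. ∎

#### 3.2.3 Deriving the certified perturbation size

For an input $H$ and a label $c$, let $\hat D_c(H)=\min_{i:c_i=c}\hat D(G_i,H)$. Let $c_A$ and $c_B$ be the labels with the smallest and second smallest values, breaking ties in a fixed order. We output
$$g(H)=c_A,\qquad K(H)=\tfrac12\big(\hat D_{c_B}(H)-\hat D_{c_A}(H)\big)-\varepsilon N.$$

**Theorem 3 (Certified Perturbation Size).**

*(a) For every training set and every graph $H$, the number $K(H)$ is a certified perturbation size for $g$ at $H$.*

*(b) Fix the labels, and let $G_1,\dots,G_k$ have any joint distribution. Let $p_{ij}$ be the conditional probability, given $G_i$, of the value taken by $G_j$. Fix $\delta\in(4\varepsilon,1/2]$. The following implication holds with probability at least $1-k^22^{-\varepsilon N}$. If*
$$\log_2(1/p_{ij})\ge(h(\delta)+2\varepsilon)N\quad\text{for all }i<j\text{ with }c_i\ne c_j,\tag{4}$$
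*then $g(G_i)=c_i$ and $K(G_i)>(\delta/2-2\varepsilon)N$ for every $i$.*

*Proof.* See Section 7.4. ∎

As $\varepsilon\to0$, neither the volume bound nor the perturbation size can be improved, even with unlimited computation.

**Theorem 4 (Tightness).**

*(a) For any pseudometric bounded above by $d$ and any $\delta\le1/2$, every ball of radius $\delta N$ contains at least $2^{(h(\delta)-o(1))N}$ graphs.*

*(b) Let $\delta'\le1/2$ satisfy $h(\delta')>h(\delta)+2\varepsilon$. There is a distribution of two training graphs that always satisfies (4), such that no classifier is correct on both and tolerates $\delta'N/2+1$ changes at both.*

*Proof.* See Section 7.4. ∎

Several consequences are worth noting.

- The algorithm does not use the data distribution. The distribution affects the size of the certificate, but never its validity.
- Edges may be dependent. Independent uniform samples from any family of $2^{\kappa N}$ graphs receive certificates approaching $h^{-1}(\kappa)N/2$, where $h^{-1}$ takes values in $[0,1/2]$. For uniformly random graphs this is $N/4$.
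- Take arbitrary training graphs and pass each one once through the noise of [1], which keeps each pair with probability $\beta\ge1/2$. The resulting graphs receive certificates approaching at least $(1-\beta)N/2$. The classifier need not see the originals.
- A test graph within $r$ changes of a training graph inherits that graph's robustness, reduced by $r$.

### 3.3 Certification in Polynomial Time

**Computing a score.** The following procedure has error at most $5\alpha$, which gives Theorem 1(b) after rescaling $\alpha$. Set
$$L=12\alpha^{-4},\qquad\theta=\frac{\alpha^4}{16L},\qquad\ell=\lceil16\theta^{-8}\alpha^{-2}\rceil.$$
Choose $m$ so that $\lambda\le\theta^2/4$ and $2/\sqrt m\le\alpha^4/4$.

Let $H_1$ be $H$ with its eigenvalues clipped to $[-L\sqrt n,L\sqrt n]$. Since $\|H\|_F\le n$,
$$\|H_1\|\le L\sqrt n,\qquad\|H-H_1\|_*\le n^{3/2}/L.\tag{5}$$
For every seed tuple, and every choice of images $x_i$ for $s_i$ and $y_j$ for $t_j$, perform these steps.

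1. Form the matrices
$$V_{ij}(x,y)=\frac{H_{xx_i}H_{x_iy_j}H_{y_jy}H_1(x,y)}{L\sqrt n},\qquad\Psi=\frac1{m^2}\sum_{i,j}\tilde{\mathbb E}[U_{ij}]\otimes V_{ij}.$$
They satisfy $\|V_{ij}\|\le1$ and $\|\Psi\|\le3$.
2. Let $\Pi$ project onto the left singular vectors of $\Psi$ with singular value at least $\theta$. Keep the candidate pairs
$$\Omega=\{(u,x):\Pi_{(u,x),(u,x)}\ge\theta^2/n\}.$$
3. For every sequence of $\ell$ elements of $\Omega\cup\{\bot\}$, put $b(u,x)=\ell^{-1}\sum\xi_{uv}H_{yx}$. The sum runs over the terms $(v,y)\ne\bot$ of the sequence. Over doubly substochastic matrices $z$ supported on $\Omega$, maximize
$$\frac1n\langle z,b\rangle-\frac1n\sum_{(u,x)\in\Omega}\Big|\frac{(\xi zH)_{ux}}n-b(u,x)\Big|.\tag{6}$$
This is a linear program.
4. Round each maximizer to a permutation by Lemma 9.

Return the best permutation found.

**Computing $D$.** We use projected gradient ascent. Start from $\xi_1=0$. At step $j$, find $\pi_j$ that maximizes $(\xi_j,H^\pi)$ within $\varepsilon$, using Theorem 1 with $\alpha=\varepsilon/\Gamma$. Then set
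$$\xi_{j+1}=\operatorname{Proj}_{\mathcal B}\Big(\xi_j+\frac\varepsilon4(G-H^{\pi_j})\Big).$$
Run $\lceil4/\varepsilon^2\rceil$ steps and record $\max_j(\xi_j,G-H^{\pi_j})$. Repeat with $G$ and $H$ exchanged. The estimate $\hat D$ is $N/2$ times the larger recorded value.

**Precision.** Feasible pseudo-expectations form a bounded set given by semidefinite constraints of size $n^{O(m)}$. Under the uniform distribution, the moment matrix is the identity and all three matrices in (2) vanish. So the set contains a ball of radius $n^{-O(1)}$, and the ellipsoid method computes feasible projections within $2^{-n}$ in polynomial time. Spectral computations can be done to the same accuracy, with the cutoff in step 2 moved into a spectral gap in $[\theta,1.01\theta]$. Our estimates tolerate these errors, so we present the proofs in exact arithmetic.

## 4 Evaluation

Our evaluation is analytical. We compare with existing classifiers and then with existing matching algorithms.

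### 4.1 Comparison with Smoothing and Message Passing

Let $G_1,G_2$ be independent uniformly random graphs in a two-class problem, one from each class. Theorem 3 certifies nearly $N/4$ changes at both.

**Proposition 5.** *With probability at least $0.8$, both of the following hold.*

*(a) Take any $\beta\in(1/2,1)$ and any isomorphism-invariant base classifier whose smoothed version is correct on both graphs. If its probability bounds satisfy $\overline{p_B}=1-\underline{p_A}\ge\tau$, then the certified size of [1] is $O(n\log(2/\tau))$.*

*(b) Any deterministic message-passing GNN that is correct on both graphs can be fooled at one of them by $O(n^{3/2}\sqrt{\log n})$ deletions.*

*Proof.* See Section 7.5. ∎

With polynomially many samples, the confidence bounds used in [1] give $\tau\ge n^{-O(1)}$. The bound in (a) is then $O(n\log n)$.

### 4.2 Recovering the Attacker's Permutation

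When randomness is spread over all node pairs, templates also recover the renaming.

Let $(A_e,B_e)\in\{\pm1\}^2$ be independent over $e$, with
$$\mathbb EA_e=\mathbb EB_e=M_e,\qquad\operatorname{Cov}(A_e,B_e)\ge c>0.$$
The matrix $M$ is arbitrary and unknown. An attacker sees $A$ and $B$, flips at most $\delta N$ pairs in each to obtain $A'$ and $B'$, and chooses a permutation $\pi$. The algorithm receives $G=A'$ and the graph $H$ with $H^\pi=B'$.

**Theorem 6 (Matching without a Model).** *For every $\varepsilon>0$, there is a deterministic algorithm running in time $n^{\mathrm{poly}(1/(c\varepsilon))}$ with the following guarantee. With probability $1-o(1)$, simultaneously for all attacks, it recovers $\pi$ on all but $(32\delta/c+\varepsilon)n$ nodes. If $\delta=0$ and $\varepsilon\le c/5$, one additional linear assignment recovers $\pi$ exactly.*

*Proof.* See Section 7.6. ∎

An error linear in $\delta$ is unavoidable, since $\delta N$ flips can imitate any renaming of $\lfloor\delta n/2\rfloor$ nodes. The case $A=B$ includes an arbitrary unknown graph passed through the noise of [1], with $c=4\beta(1-\beta)$. It is therefore a smoothed analysis of robust graph isomorphism.

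## 5 Related Work

### 5.1 Non-graph Data

Tight smoothing certificates were given for Gaussian noise in [11] and for discrete noise in [12]. Yang et al. [13] observed that separated classes admit robust distance-based classifiers. Theorem 3(a) is that standard argument. For graphs, the difficulty is to find a distance that can be computed.

Several of our tools come from other areas. Guessing a constant number of nodes to strengthen a spectral method goes back to the planted clique algorithm of Alon, Krivelevich and Sudakov [14]. Pisier studied the separation properties of quantum expanders [15], and the positivity argument in Section 7.1 adapts his trace method [16]. Lemma 7 is an operator analogue of the Johnson bound for codes. Optimizing over a sum-of-squares relaxation of well-behaved data is an idea from robust statistics [17, 18].

### 5.2 Graph Data

Other certificates for graphs use sparse noise [19], message interception [20], equivariance [21] or deterministic partitions [22]. They bound the robustness of a supplied model, and do not guarantee a perturbation size from properties of the data.

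Arora, Frieze and Kaplan [4] approximate edit distance within $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$. Steps 3 and 4 of our score algorithm follow their sampling and rounding method. Dahan, Grohe, Neuen and Novotný [5] replace $\log n$ by the VC dimension. They note that even distinguishing distance zero from distance $\varepsilon n^2$ in polynomial time is open. Weisfeiler–Leman tests of constant dimension fail on some pairs at distance nearly $N/2$ [23]. We do not settle that problem, since $D$ may be small on distant graphs that have short descriptions.

For random graph matching, Mao, Wu, Xu and Yu [24] handle Erdős–Rényi graphs above Otter's threshold. Ding and Li [6] handle every constant correlation at polynomial average degree. For inhomogeneous graphs, Ding, Fei and Wang [7] require correlation $1-O(\log^{-2}n)$. Li [8] obtains exact recovery for Gaussian matrices with corruptions confined to $o(n/\log^{20}n)$ nodes. In the dense regime, Theorem 6 allows constant correlation, arbitrary edge probabilities and $\Omega(n^2)$ corruptions together. Unlike [6, 7, 24], it does not cover sparse graphs. Smoothed analysis of exact isomorphism, which needs much less noise, is developed in [25].

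## 6 Conclusion and Future Work

Edit distance has a polynomial-time relaxation with optimal volume growth. As a result, the robustness that the entropy of the data guarantees can also be certified efficiently. It remains open to obtain practical running times, to treat sparse graphs with error proportional to their number of edges, and to realize the template distance in a trainable GNN.

## 7 Proofs

For a bounded set $\mathcal W\subseteq\mathbb R^N$, define its width as $w(\mathcal W)=\mathbb E\sup_{W\in\mathcal W}(R,W)$, where $R$ is a uniformly random graph. Define $w_g$ in the same way with standard Gaussian entries. We use four standard facts.

- **(F1)** Let $B$ be symmetric with zero diagonal and independent centered entries bounded by 1. A fixed submatrix with at most $k$ rows and $k$ columns satisfies $(\mathbb E\|\cdot\|^{2p})^{1/2p}\le C(\sqrt k+\sqrt p)$ [26, §4.4]. A uniformly random graph has norm at most $3\sqrt n$ with probability $1-o(1)$ [27].
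- **(F2)** Applying a 1-Lipschitz function to every coordinate of $\mathcal W$ does not increase $w$. Replacing the signs by independent symmetric variables bounded by $b$ gives at most $b\,w(\mathcal W)$ [28, Ch. 4].
- **(F3)** The set $\mathcal W$ contains a $\gamma$-net in $|\cdot|_2$ of size at most $\exp(CNw_g(\mathcal W)^2/\gamma^2)$. This is Sudakov's inequality [26, §7.4].
- **(F4)** A convex, $b$-Lipschitz function of independent variables in $[-2,2]$ has variance $O(b^2)$ [29, Ch. 3].

### 7.1 Proof of Theorem 1(a)

The feasibility constraints are closed and convex. They are preserved by renaming nodes and by the substitution $R\mapsto-R$. It remains to show that evaluation at a uniformly random graph $R$ is feasible with probability $1-o(1)$.

Up to signs of rows and columns, $\sqrt n\,U_{ij}$ is a principal submatrix of $R$ padded with zeros. The first two constraints in (2) therefore follow from (F1).

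Fix a seed tuple, and let $A$ be the restriction of $R$ to the other nodes. Then
$$\Phi=n^{-1}\Lambda(A\otimes A)\Lambda',$$
where $\Lambda$ and $\Lambda'$ are diagonal, with entries at $(u,a)$ equal to
$$\frac1m\sum_iR_{us_i}R_{as_i}\qquad\text{and}\qquad\frac1m\sum_jR_{ut_j}R_{at_j}.$$
Let $\Lambda_a,\Lambda'_a$ be the diagonal matrices obtained by fixing $a$.

For $u\ne a$, the entries of $\Lambda_a$ are independent, with mean zero and variance $1/m$. Each exceeds $m^{-1/4}$ in absolute value with probability at most $m^{-1/2}$. By Hoeffding's inequality, with probability $1-e^{-\Omega_m(n)}$, every $\Lambda_a$ and $\Lambda'_a$ has at most $2n/\sqrt m$ such large entries. Condition on seed rows with this property. They are independent of $A$.

Write $A=\sum_eR_eE_e$, where $E_e$ is the symmetric indicator matrix of $e$. Then
$$A\otimes A=\sum_eE_e\otimes E_e+\Xi,\qquad\Xi=\sum_{e\ne f}R_eR_f\,E_e\otimes E_f.$$
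The first sum consists of the entries removed in $\Phi^\circ$ and a partial permutation matrix. Hence
$$\|\Phi^\circ\|\le(1+\|\Lambda\Xi\Lambda'\|)/n.$$

Split the node pairs into two sets by independent fair coins, and write $A=B+B'$ accordingly. Then $\Xi$ is the average of $4B\otimes B'$ over splits. Fix a split, so that $B$ and $B'$ are independent, and put $S=\Lambda(B\otimes B')\Lambda'$. Block $(a,b)$ of $S$ is $B'_{ab}\,\Lambda_aB\Lambda'_b$.

Let $p=\lceil\sqrt n\rceil$, and expand $\operatorname{tr}(SS^\top)^p$ over closed walks $a_1,\dots,a_{2p}$. Each term is $\prod_iB'_{a_ia_{i+1}}$ times the trace of a product of $2p$ matrices of the form $\Lambda_aB\Lambda'_b$ or their transposes. The two factors are independent. The first has nonnegative expectation, and these expectations sum to $\mathbb E\operatorname{tr}B'^{2p}$. Hölder's inequality for the second factor gives
$$\mathbb E\|S\|^{2p}\le n^2\,\mathbb E\|B'\|^{2p}\,\max_{a,b}\mathbb E\|\Lambda_aB\Lambda'_b\|^{2p}.$$

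Separating the large diagonal entries gives
$$\|\Lambda_aB\Lambda'_b\|\le\|B_{I\times I'}\|+2m^{-1/4}\|B\|$$
for fixed sets $I,I'$ of size at most $2n/\sqrt m$. By (F1), $(\mathbb E\|S\|^{2p})^{1/2p}\le Cm^{-1/4}n$.

Minkowski's inequality gives the same bound for $\Lambda\Xi\Lambda'$, with an extra factor 4. By Markov's inequality, for a suitable absolute $C_0$, the bound $\|\Phi^\circ\|\le C_0m^{-1/4}$ fails with probability at most $e^{-2p}$. A union bound over at most $n^{2m}$ seed tuples completes the proof. ∎

### 7.2 Proof of Theorem 1(b)

We first show that there are few candidate pairs.

**Lemma 7.** *For any matrices $V_{ij}$ of norm at most 1, the operator $\Psi$ has at most $4/\theta^2$ singular values that are at least $\theta$. Consequently $|\Omega|\le4n/\theta^4$.*

*Proof.* Use one index $i$ for the $m^2$ pairs, and view vectors as $n\times n$ matrices. Then
$$\Psi(X)=\operatorname{avg}_i\tilde{\mathbb E}[U_i]XV_i^\top,\qquad\Phi(P)=\operatorname{avg}_i\tilde{\mathbb E}[U_iPU_i^\top].$$
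Suppose there are $r\ge1$ such singular values. Let $X_1,\dots,X_r$ and $X'_1,\dots,X'_r$ be corresponding orthonormal right and left singular vectors. Define
$$S=\sum_jX_j^\top X_j,\qquad B=S+\frac rnI,\qquad Y_j=X_jB^{-1/4},\qquad P_{jk}=Y_jY_k^\top,$$
and define the primed versions in the same way. We have $\operatorname{tr}B=\operatorname{tr}B'=2r$.

With $Z_i=\sum_jY_j'^\top U_iY_j$,
$$\theta r\le\sum_j\langle X'_j,\Psi(X_j)\rangle=\operatorname{avg}_i\langle\tilde{\mathbb E}Z_i,\;B'^{1/4}V_iB^{1/4}\rangle.$$
Moreover,
$$\|B'^{1/4}V_iB^{1/4}\|_F^2=\operatorname{tr}(B'^{1/2}V_iB^{1/2}V_i^\top)\le\|B'^{1/2}\|_F\|B^{1/2}\|_F=2r.$$
Cauchy–Schwarz and (1), applied to each entry of $Z_i$, give
$$\frac{\theta^2r}2\le\operatorname{avg}_i\tilde{\mathbb E}\|Z_i\|_F^2=\sum_{j,k}\langle P'_{jk},\Phi(P_{jk})\rangle.\tag{7}$$

We bound the contributions of $\Phi^\circ$ and $\Phi-\Phi^\circ$ to (7) separately. First,
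$$\sum_{j,k}\|P_{jk}\|_F^2=\operatorname{tr}\Big[\Big(\sum_jY_j^\top Y_j\Big)^2\Big]=\operatorname{tr}(S^2B^{-1})\le r,$$
and likewise for the primed matrices. So $\Phi^\circ$ contributes at most $\lambda r$.

Next, let $C_v=(P_{jk}(v,v))_{j,k}$, the Gram matrix of the $v$th rows of $Y_1,\dots,Y_r$. Define $C'_u$ similarly. The remaining contribution is $\sum_{u,v}\phi_{uv}\langle C'_u,C_v\rangle$, where
$$\phi_{uv}=\operatorname{avg}_i\tilde{\mathbb E}[U_i(u,v)^2]\in[0,1/n].$$
Every inner product $\langle C'_u,C_v\rangle$ is nonnegative. Also, $\sum_vC_v$ is the Gram matrix of $Y_1,\dots,Y_r$. Since the $X_j$ are orthonormal, its norm is at most $\|B^{-1/4}\|^2\le\sqrt{n/r}$. The remaining contribution is therefore at most
$$\frac1n\Big\langle\sum_uC'_u,\sum_vC_v\Big\rangle\le\frac1n\cdot r\cdot\frac nr=1.$$

Thus $\theta^2r/2\le\lambda r+1$. Since $\lambda\le\theta^2/4$, we get $r\le4/\theta^2$. Finally, $|\Omega|\theta^2/n\le\operatorname{tr}\Pi=r$. ∎

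For a doubly substochastic matrix $z$, put
$$Q(z)=n^{-2}\langle\xi,zHz^\top\rangle.$$
We identify matchings with their matrices, so $Q(\pi)=\frac{n-1}n(\xi,H^\pi)$. The next lemma shows that the candidate pairs retain almost all the value of any given permutation.

**Lemma 8.** *For every permutation $\pi$ there is a seed tuple such that, with $x_i=\pi(s_i)$ and $y_j=\pi(t_j)$, the partial matching $\mu=\pi\cap\Omega$ satisfies $Q(\mu)\ge Q(\pi)-2\alpha$.*

*Proof.* Define
$$W_{uv}=R_{uv}H^\pi_{uv},\qquad\psi_u(s,t)=\frac1n\sum_v\tilde{\mathbb E}[W_{us}W_{st}W_{tv}W_{vu}].$$
Then $|\psi_u|\le1$, and the average of $\psi_u$ over $s,t$ is $n^{-3}\tilde{\mathbb E}(W^4)_{uu}$.

For independent uniform seeds, $\operatorname{avg}_{i,j}\psi_u(s_i,t_j)$ has variance at most $2/m$. The seeds are distinct with probability $1-o(1)$. Hence some seed tuple satisfies
$$\frac1n\sum_u\Big|\operatorname{avg}_{i,j}\psi_u(s_i,t_j)-n^{-3}\tilde{\mathbb E}(W^4)_{uu}\Big|\le\frac{1.5}{\sqrt m}.\tag{8}$$
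Fix this tuple, and let $J=\{u:(u,\pi(u))\notin\Omega\}$. In terms of standard basis vectors, put
$$X'=n^{-1/2}\sum_{u\in J}e_{(u,\pi(u))},\qquad X=n^{-1/2}\sum_ve_{(v,\pi(v))}.$$
For $u\in J$, we have $\|\Pi e_{(u,\pi(u))}\|<\theta/\sqrt n$. So $\|\Pi X'\|\le\theta$, and
$$\langle X',\Psi X\rangle\le\theta\|\Psi\|+\|(I-\Pi)\Psi\|\le4\theta.\tag{9}$$

On the other hand,
$$L\langle X',\Psi X\rangle=n^{-3/2}\operatorname{avg}_{i,j}\sum_{u\in J,\,v}\tilde{\mathbb E}U_{ij}(u,v)\,H^\pi_{us_i}H^\pi_{s_it_j}H^\pi_{t_jv}\,H_1(\pi(u),\pi(v)).$$
Replace $H_1$ by $H$. Multiplication by diagonal contractions does not increase the nuclear norm, so by (2) and (5) the value changes by at most $3/L$. After this replacement, the right side equals $n^{-1}\sum_{u\in J}\operatorname{avg}_{i,j}\psi_u(s_i,t_j)$, up to an error $4m/n$ from terms in which $u$ or $v$ is a seed. Now (8) and (9) give
$$n^{-4}\sum_{u\in J}\tilde{\mathbb E}(W^4)_{uu}\le4\theta L+\frac3L+\frac2{\sqrt m}\le\alpha^4.$$

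Let $a$ be the indicator vector of $J$, and let $b\in\{0,1\}^n$. By Cauchy–Schwarz and (1),
$$(\tilde{\mathbb E}\,a^\top W^2a)^2\le n^2\sum_{u\in J,\,v}\tilde{\mathbb E}\big[(W^2)_{uv}^2\big]=n^2\sum_{u\in J}\tilde{\mathbb E}(W^4)_{uu}\le\alpha^4n^6,$$
$$(\tilde{\mathbb E}\,a^\top Wb)^2\le n\,\tilde{\mathbb E}\,a^\top W^2a\le\alpha^2n^4.$$
Finally, $n^2(Q(\pi)-Q(\mu))=\tilde{\mathbb E}\,a^\top W\mathbf 1+\tilde{\mathbb E}\,a^\top W(\mathbf 1-a)\le2\alpha n^2$. ∎

The rounding step is a version of the one in [4].

**Lemma 9.** *From a doubly substochastic matrix $z$, one can compute in polynomial time a permutation $\hat\pi$ with $Q(\hat\pi)\ge Q(z)-O(n^{-1/2}\log n)$.*

*Proof.* Let $a$ and $b$ be the vectors of row and column deficits of $z$. If they are nonzero, add $ab^\top/\sum_ua_u$ to make $z$ doubly stochastic. This changes $zHz^\top$ by a matrix of rank at most 2 with entries bounded by 2, whose nuclear norm is $O(n)$. Since $\|\xi\|\le3\sqrt n$, the value of $Q$ changes by $O(n^{-1/2})$.

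Write $z$ as a convex combination of at most $n^2$ perfect matchings. We merge two of them, with weights $w_1,w_2$, into one of weight $w=w_1+w_2$ as follows.

1. Keep their common edges. Their symmetric difference is a union of cycles.
2. Delete $O(\sqrt n)$ edges so that each remaining component has at most $\sqrt n$ edges.
3. In each component independently, keep the edges of matching $i$ with probability $w_i/w$.
4. Complete the result to a perfect matching by adding $O(\sqrt n)$ edges.

The quadratic form $Q$ has coefficients bounded by $n^{-2}$, so steps 2 and 4 change it by $O(w/\sqrt n)$. Step 3 preserves the mean of the matrix, and only $O(n^{3/2})$ pairs of entries are dependent. It therefore changes $Q$ by $O(w/\sqrt n)$ in expectation. The method of conditional expectations makes this step deterministic.

Merge the matchings in pairs for $O(\log n)$ rounds. In each round the weights sum to at most one, so the loss is $O(n^{-1/2})$ per round. ∎

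*Completing the proof.* Take an optimal $\pi$, and take the seeds and $\mu$ from Lemma 8. Write $b_z=\xi zH/n$, so that $Q(z)=\langle z,b_z\rangle/n$. Since $0\le z\le1$ entrywise and $z$ is supported on $\Omega$, the objective (6) is at most $Q(z)$.

Sample $\ell$ independent uniform nodes $v$. Record $(v,\pi(v))$ if this pair is in $\mu$, and $\bot$ otherwise. The resulting $b$ has mean $b_\mu$, and each entry has variance at most $1/\ell$. By Lemma 7, some sequence satisfies
$$\sum_\Omega|b-b_\mu|\le|\Omega|/\sqrt\ell\le\alpha n.$$
For this sequence, (6) is at least $Q(\mu)-2\alpha$ at $z=\mu$. Its maximizer therefore has $Q(z)\ge Q(\pi)-4\alpha$. Lemma 9 gives a score within $5\alpha$ of $f_\xi(H)$. The total running time is $n^{O(m+\ell)}$. ∎

### 7.3 Proof of Theorem 2

We choose $\Gamma$ in part (c), independently of $m$. We then take $m$ from Theorem 1 with $\alpha=\varepsilon/\Gamma$.

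**(a)** Formula (3) is a maximum of pseudometrics. For $\xi\in[-1,1]^N$, the score is invariant under renaming, and one flip changes it by at most $2/N$. So $D\le d$.

**(b)** Since $\mathcal B$ is invariant under renaming,
$$\varphi^*:=\max_{\xi\in\mathcal B}\big(f_\xi(G)-f_\xi(H)\big)=\max_{\xi\in\mathcal B}\min_\pi(\xi,G-H^\pi).\tag{10}$$
Let $\xi^*$ attain the maximum on the right, and put $g_j=G-H^{\pi_j}$. Projection is nonexpansive and $|g_j|_2\le2$, so
$$|\xi_{j+1}-\xi^*|_2^2\le|\xi_j-\xi^*|_2^2-\frac\varepsilon2(\xi^*-\xi_j,g_j)+\frac{\varepsilon^2}4.$$
Sum over the steps and use $|\xi^*|_2\le1$. The average of $(\xi^*-\xi_j,g_j)$ is then at most $\varepsilon$. Since $(\xi^*,g_j)\ge\varphi^*$, the recorded value is at least $\varphi^*-\varepsilon$. By the choice of $\pi_j$, it is at most $\varphi^*+\varepsilon$. The same holds with $G$ and $H$ exchanged.

**(c)** Put $\|Z\|_{\mathcal T}=\max_{\xi\in\mathcal T}(\xi,Z)$ and
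$$\mathcal Z=\{Z:\|Z\|_{\mathcal T}\le1/\Gamma,\ |Z|_1\le3\}.$$
These are the matrices that templates barely see. By Theorem 1(a),
$$w(\mathcal Z)\le1/\Gamma+3\Pr(R\notin\mathcal T)\le2/\Gamma.\tag{11}$$
Let $\mathcal H$ be the convex hull of all $H^\pi$. The maximal inequality for sub-Gaussian variables gives $w(\mathcal H)\le\sqrt{2\ln(n!)/N}=o(1)$.

Suppose $D(G,H)\le\delta N$. By (10) and the minimax theorem, there is $\bar H\in\mathcal H$ with $\max_{\xi\in\mathcal B}(\xi,G-\bar H)\le2\delta$. The sets $\Gamma\mathcal T$ and $[-1,1]^N$ both contain 0 in their relative interiors. The support function of their intersection is therefore
$$\max_{\xi\in\mathcal B}(\xi,X)=\min_Z\big(|X-Z|_1+\Gamma\|Z\|_{\mathcal T}\big).$$
So some $Z$ satisfies $|G-\bar H-Z|_1\le2\delta$ and $\|Z\|_{\mathcal T}\le1/\Gamma$. The triangle inequality gives $|Z|_1\le3$, hence $Z\in\mathcal Z$.

Let $\mathcal W$ be $\mathcal H+\mathcal Z$ with all coordinates clipped to $[-1,1]$. Clipping does not increase the distance to a graph. Thus every $G$ in the ball is within $2\delta$ of $\mathcal W$ in $|\cdot|_1$. By (F2) and (11), $w(\mathcal W)\le3/\Gamma$.

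Split each Gaussian coordinate according to whether its absolute value exceeds $\sqrt\Gamma$. The large part has expected absolute value at most $1/\sqrt\Gamma$. Applying (F2) to the bounded part gives
$$w_g(\mathcal W)\le\sqrt\Gamma\,w(\mathcal W)+1/\sqrt\Gamma\le4/\sqrt\Gamma.$$
By (F3), $\mathcal W$ has a $\gamma$-net of size at most $\exp(CN/(\Gamma\gamma^2))$.

For a net point $W\in[-1,1]^N$, we have $|G-W|_1=1-(G,W)$. Put $\delta_1=\delta+\gamma/2$. If $\delta_1\le1/2$, then
$$\#\{G:|G-W|_1\le2\delta_1\}\le\inf_{t\ge0}\big(2e^{-t(1-2\delta_1)}\cosh t\big)^N=2^{h(\delta_1)N}.$$
Otherwise we use the bound $2^N$. In both cases the count is at most $2^{(h(\delta)+h(\gamma/2))N}$.

Choose $\gamma\in(0,1)$ with $h(\gamma/2)=\varepsilon/2$. Then choose $\Gamma=\mathrm{poly}(1/\varepsilon)$ so that the net has at most $2^{\varepsilon N/2}$ points. Multiplying the two bounds proves (c). ∎

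### 7.4 Proofs of Theorems 3 and 4

**Theorem 3(a).** By Theorem 2, $|\hat D_c(H')-\hat D_c(H)|\le d(H,H')+\varepsilon N$ for each label $c$. So, for $c\ne c_A$,
$$\hat D_c(H')-\hat D_{c_A}(H')\ge2K(H)-2d(H,H').$$
This is positive when $d(H,H')<K(H)$.

**Theorem 3(b).** Fix $i<j$ and condition on $G_i$. By Theorem 2(c), the graphs within template distance $\delta N$ of $G_i$ whose conditional probability is at most $2^{-(h(\delta)+2\varepsilon)N}$ have total probability at most $2^{-\varepsilon N}$. Take a union bound over pairs. Outside the resulting event, (4) implies $D(G_i,G_j)>\delta N$ whenever $c_i\ne c_j$.

At $G_i$, the correct label then has value at most $\varepsilon N/2$, while every other label has value above $(\delta-\varepsilon/2)N$. So $g(G_i)=c_i$ and $K(G_i)>(\delta/2-3\varepsilon/2)N$. ∎

**Theorem 4.** For (a), the ball contains a Hamming ball of radius $\delta N$.

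For (b), fix $G_1$ and obtain $G_2$ by flipping a uniformly random set of $\lfloor\delta'N\rfloor$ pairs. Then $p_{12}=2^{-(h(\delta')-o(1))N}$, so (4) holds. Performing half of these flips gives a graph within $\delta'N/2+1$ changes of both $G_1$ and $G_2$. It cannot receive both labels. ∎

### 7.5 Proof of Proposition 5

**(a)** Put $\rho=2\beta-1$. For odd $k\le N$, consider the base classifier that outputs $c_A$ exactly when most of $k$ fixed pairs agree with the input graph. Under the noise it does so with probability
$$a_k\ge\max\Big\{1-e^{-k\rho^2/2},\ \tfrac12+c_0\min(1,\rho\sqrt k)\Big\},$$
where $c_0>0$ is absolute, by standard binomial estimates. Flipping those $k$ pairs reverses its smoothed prediction. The certificate of [1] holds for every base classifier consistent with the probability bounds. It is therefore less than $k$ whenever $\underline{p_A}\le a_k$.

Let $\chi_i(\rho)$ be the chi-square divergence of a noisy, randomly renamed copy of $G_i$ from the uniform distribution. Parseval's identity gives
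$$\chi_i(\rho)=\sum_{F\ne\emptyset}\rho^{2|F|}\Big(\operatorname{avg}_\pi\prod_{e\in F}(G_i^\pi)_e\Big)^2.$$
In expectation over $G_i$, each isomorphism class of edge sets $F$ contributes $\rho^{2|F|}$. A class with $j$ edges has a representative on $\min(2j,n)$ nodes, so there are at most $(en)^j$ such classes. Hence $\mathbb E\chi_i(\rho_0)\le1$ for $\rho_0^2=1/(2en)$.

With probability at least $0.9$, we have $\chi_1(\rho_0)+\chi_2(\rho_0)\le20$. Then $\chi_i(\rho)\le20\rho^2/\rho_0^2$ for all $\rho\le\rho_0$. So the two renamed noisy distributions have total variation distance at most $C\rho\sqrt n$. After increasing $C$, this holds for every $\rho$. An invariant base classifier with different smoothed predictions on the two graphs must therefore have $\underline{p_A}\le\frac12+C\rho\sqrt n$.

If $C\rho\sqrt n\le c_0$, the second bound on $a_k$ gives $\underline{p_A}\le a_k$ for some $k=O(n)$. Otherwise $\rho^{-2}=O(n)$, and the first bound gives it for some $k=O(n\log(2/\tau))$. If this $k$ exceeds $N$, the claim is trivial.

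**(b)** With probability $1-o(1)$, a uniformly random graph of minimum degree $d_{\min}$ contains $\lfloor d_{\min}/2\rfloor$ edge-disjoint Hamilton cycles [30], and all its degrees are $n/2+O(\sqrt{n\log n})$. So $O(n^{3/2}\sqrt{\log n})$ deletions turn $G_1$ and $G_2$ into regular graphs of the same degree. By induction on layers, all nodes of both graphs then have the same state. The GNN gives the two graphs the same label. ∎

### 7.6 Proof of Theorem 6

**The algorithm.** Set $\Gamma=80/(c\varepsilon)$ and $\eta=c\varepsilon/4$, and take $\mathcal T$ from Theorem 1 with $\alpha=\eta/\Gamma$. Compute the Euclidean projection $\xi$ of $G$ onto $\Gamma\mathcal T$. Output $\hat\pi$ with $(\xi,H^{\hat\pi})\ge f_\xi(H)-\eta$.

**The residual.** Let $Z=G-\xi$. The projection satisfies
$$(\xi',Z)\le(\xi,Z)\qquad\text{for all }\xi'\in\Gamma\mathcal T.\tag{12}$$
Taking $\xi'=0$ shows that $|\xi|_2^2+|Z|_2^2\le|G|_2^2=1$. Then (12) gives $\|Z\|_{\mathcal T}\le1/\Gamma$. So, whatever the attack, $Z$ lies in the fixed set
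$$\mathcal Z'=\{Z\in\mathcal Z:|Z|_2\le1\},$$
which is invariant under negation and renaming.

**Three uniform estimates.** Put $X=A-M$ and $X'=B-M$. Let $\nu(\sigma)$ be the fraction of node pairs moved by a permutation $\sigma$. With probability $1-o(1)$, the following hold for all $Z\in\mathcal Z'$ and all $\sigma$.

1. $|(X,Z)|$ and $|(X',Z)|$ are at most $5/\Gamma$.
2. $|(X,M^\sigma)|$ and $|(X',M^\sigma)|$ are $o(1)$.
3. $(X-X^\sigma,X')\ge c\,\nu(\sigma)-o(1)$.

For the first, symmetrize by subtracting an independent copy, which gives symmetric entries bounded by 2. By (F2) and (11), the expected supremum is at most $4/\Gamma$. By (F4), its variance is $O(1/N)$.

The quantities in the second estimate have mean zero. The quantity in the third has mean $N^{-1}\sum_{e:\sigma(e)\ne e}\operatorname{Cov}(A_e,B_e)$. Changing one pair $(A_e,B_e)$ changes each of them by $O(1/N)$. By McDiarmid's inequality, a deviation of $n^{-1/4}$ has probability $e^{-\Omega(n^{3/2})}$. This permits a union bound over the $n!$ permutations.

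**Approximate recovery.** Let $\sigma=\hat\pi^{-1}\pi$, and write $\partial Y=Y-Y^\sigma$. Since $(\xi,H^{\hat\pi})=(\xi^\sigma,B')$, near-optimality gives $(\partial\xi,B')\le\eta$. By (12), $(\partial\xi,Z)\ge0$. Hence
$$\big(\partial(F+X+\Delta),\;F+X'+\Delta'\big)\le\eta,\tag{13}$$
where $F=M-Z$, $\Delta=A'-A$ and $\Delta'=B'-B$. Both perturbations have $|\cdot|_1\le2\delta$ and $|\cdot|_2\le2\sqrt\delta$. We bound the nine terms of (13) in four groups.

- We have $(\partial F,F)=\frac12|\partial F|_2^2$. Each of $(\partial F,\Delta')$ and $(\partial\Delta,F)=(\Delta,F-F^{\sigma^{-1}})$ is at least $-2\sqrt\delta\,|\partial F|_2$. These three terms sum to at least $-8\delta$.
- By estimates 1 and 2, each of $(\partial F,X')$ and $(\partial X,F)$ is at least $-10/\Gamma-o(1)$.
- By estimate 3, $(\partial X,X')\ge c\,\nu(\sigma)-o(1)$.
- The entries of $X,X',\Delta,\Delta'$ are bounded by 2. So each of $(\partial X,\Delta')$, $(\partial\Delta,X')$ and $(\partial\Delta,\Delta')$ is at least $-8\delta$.

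Together these give
$$c\,\nu(\sigma)\le32\delta+\eta+20/\Gamma+o(1)=32\delta+c\varepsilon/2+o(1).$$
Each moved node lies in at least $n-2$ moved pairs. So the fraction of moved nodes is at most $\nu(\sigma)+o(1)\le32\delta/c+\varepsilon$.

**Exact recovery.** Let $\delta=0$ and $\varepsilon\le c/5$. Solve the linear assignment problem with weights
$$S(u,x)=\sum_vG_{uv}H_{x\hat\pi(v)}.$$
Let $M_u$ be row $u$ of $M$. The permutation $\hat\pi$ makes at most $\varepsilon n$ errors. By Hoeffding's inequality, with probability $1-o(1)$, all $u,w$ satisfy
$$\Big|S(u,\pi(w))-\langle M_u,M_w\rangle-\mathbf 1_{u=w}\sum_{v\ne u}\operatorname{Cov}(A_{uv},B_{uv})\Big|\le2\varepsilon n+o(n).$$
Suppose $\sigma$ moves a nonempty set $J$ of nodes. It permutes $J$, so Cauchy–Schwarz gives $\sum_{u\in J}\langle M_u,M_{\sigma(u)}\rangle\le\sum_{u\in J}\langle M_u,M_u\rangle$. The weight of $\pi$ therefore exceeds that of $\pi\sigma$ by at least $|J|(c-4\varepsilon-o(1))n>0$. Thus $\pi$ is the unique maximum-weight assignment. ∎
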